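\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hf}{\hat{f}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Estimate}{\textsc{Estimate}}
\newcommand{\Walk}{\textsc{Walk}}
\newcommand{\PriorSFM}{\textsc{PriorSFM}}

\title{Tight Query Bounds for Approximate Submodular Function\\
Minimization against a Family of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

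\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a submodular function on $n$ elements with values in $[-1,1]$, and
let $\cF$ be any family of subsets. We show that $\Ot(\log|\cF|/\eps^2)$
evaluations of $f$ suffice to find a set whose expected value is at most
$\min_{A\in\cF}f(A)+\eps$. The $\Ot(n/\eps^2)$ theorem of Axelrod, Liu and
Sidford (SODA 2020) is the case in which $\cF$ contains every subset. Smaller
families give sublinear bounds, with no assumption on the structure of $\cF$ or
on the integrality of $f$. For instance, real-valued functions with an
$s$-sparse minimizer need only $\Ot(s/\eps^2)$ evaluations.

We also show that this bound is optimal up to logarithmic factors. At constant
accuracy it is optimal for every family. For all small $\eps$ and all
$d\ge C_0\log(1/\eps)$, some family of at most $2^d$ sets requires
$\widetilde\Omega(d/\eps^2)$ evaluations, even though the oracle is exact and
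the family is promised to contain a minimizer.
\end{abstract}

\section{Introduction}

A set function $f$ on $[n]=\{1,\dots,n\}$ is \emph{submodular} if
$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq[n]$. Submodular
function minimization (SFM) asks for a set of least value. It contains minimum
cut and the dual of matroid intersection as special cases. We work in the usual
model, where an \emph{evaluation oracle} returns $f(A)$ for any requested $A$
and the cost of an algorithm is its number of oracle calls.

Our subject is approximate SFM, in which $f$ takes values in $[-1,1]$ and an
additive error $\eps$ is allowed. Axelrod, Liu and Sidford \cite{ALS20} solved
this problem with $\Ot(n/\eps^2)$ calls.\footnote{The notation $\Ot$ and
$\widetilde\Omega$ suppresses factors polynomial in $\log(n/\eps)$.} The factor
$n$ is unavoidable in the worst case, because the answer can be any of $2^n$
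sets.

Often far fewer sets are plausible answers. The minimizer may be small, or
close to the solution of an earlier instance, or a region of an image with a
short boundary. One would then like to pay for the number of bits needed to
describe the answer, which can be much smaller than $n$. This was achieved in
\cite{ALS20} for one family, the sets of size at most $s$, and only for
integer-valued $f$. We achieve it for every family and every bounded $f$.

\paragraph{Dependence on the accuracy:}
A second question is whether the factor $\eps^{-2}$ is necessary. It comes from
stochastic subgradient descent, where it is the price of averaging out noise.
An evaluation oracle has no noise, so the usual statistical lower bounds do not
apply. We show that a bound which is nearly linear in the description length
must nevertheless be quadratic in $1/\eps$.

\subsection{Our results}

Our main theorem replaces the factor $n$ in \cite[Theorem 1]{ALS20} by
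$\log|\cF|$.

\begin{theorem}[SFM against a family of sets]\label{thm:main}
Let $f:2^{[n]}\to[-1,1]$ be submodular, let $\cF\subseteq2^{[n]}$ be a known
family with $|\cF|\ge2$, and let $0<\eps\le1$. There is an algorithm that makes
$\Ot(\log|\cF|/\eps^2)$ oracle calls and returns a random set $S\subseteq[n]$
with
\[
\E[f(S)]\le\min_{A\in\cF}f(A)+\eps .
\]
\end{theorem}

The output need not belong to $\cF$. If $\cF$ contains a minimizer of $f$, then
the error is nonnegative, so the best of $O(\log n)$ runs with accuracy $\eps/2$
is an $\eps$-approximate minimizer with high probability. If moreover $f$ has
integer values in $[-M,M]$, rescaling gives an exact minimizer after
$\Ot(M^2\log|\cF|)$ calls.

For a general family, the work between oracle calls is polynomial in $n$,
$1/\eps$ and $|\cF|$. In the next two cases the whole algorithm is efficient.
The second case uses no side information about the location of good sets.

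\begin{theorem}[Sublinear SFM for real-valued functions]\label{thm:sparse}
Let $f:2^{[n]}\to[-1,1]$ be submodular and let $0<\eps\le1$. Each of the
following can be done with $\mathrm{poly}(n,1/\eps)$ real arithmetic operations
and exponentiations.
\begin{enumerate}
\item[(a)] Given $S_0\subseteq[n]$ and $s\in[n]$, make $\Ot(s/\eps^2)$ oracle
calls and return $S$ with
$\E[f(S)]\le\min\{f(A):|A\triangle S_0|\le s\}+\eps$.
\item[(b)] Given $d\in[n]$, make $\Ot(d/\eps^2)$ oracle calls and return $S$
with $\E[f(S)]\le v_d+\eps$, where $v_d$ is the average of the $2^{n-d}$
smallest among the $2^n$ values of $f$.
\end{enumerate}
\end{theorem}

Part (a) with $S_0=\emptyset$ removes the integrality hypothesis from
\cite[Theorem 2]{ALS20}.

To state the lower bounds, let $Q(\cF,\eps)$ be the least $Q$ for which some
randomized algorithm with at most $Q$ oracle calls has expected error at most
$\eps$ on every submodular $f:2^{[n]}\to[-1,1]$ that has a minimizer in $\cF$.
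Theorem~\ref{thm:main} gives $Q(\cF,\eps)=\Ot(\log|\cF|/\eps^2)$.

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $C_0$ for which the following hold.
\begin{enumerate}
\item[(a)] Every nonempty $\cF\subseteq2^{[n]}$ satisfies
$Q(\cF,1/2)\ge\frac12\left(\log_{n+1}|\cF|-1\right)$.
\item[(b)] For every $0<\eps\le1/100$ and every integer $d\ge C_0\ln(1/\eps)$,
there is a family $\cF$ of at most $2^d$ subsets of $[n]$, with
$n=\Theta(d/\eps^2)$, such that
\[
Q(\cF,\eps)=\Omega\left(\frac{d}{\eps^2\log(d/\eps)}\right).
\]
\end{enumerate}
\end{theorem}

Thus the product $\log|\cF|\cdot\eps^{-2}$ in Theorem~\ref{thm:main} can be
improved only by logarithmic factors. We do not improve the worst case
$\cF=2^{[n]}$. There Theorem~\ref{thm:main} gives $\Ot(n/\eps^2)$ again, with a
hidden factor of $O(\log^{14}(n/\eps))$ that we have not optimized. The lower
bound in part (b) is at most $n$, so it does not determine the dependence on
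$\eps$ for that particular family.

\subsection{Previous Work}

SFM was first solved in polynomial time by Gr\"otschel, Lov\'asz and Schrijver
\cite{GLS81}. Jiang \cite{Jia22} showed that $O(n^2\log n)$ oracle calls suffice
for exact minimization, and Ene and Nguyen \cite{EN26} recently attained this
bound in strongly polynomial time. For approximate SFM, the bounds
$\Ot(n^{5/3}/\eps^2)$ \cite{CLSW17}, $\Ot(n^{3/2}/\eps^2)$ \cite{HRRS19} and
$\Ot(n/\eps^2)$ \cite{ALS20} all come from stochastic subgradient descent on the
Lov\'asz extension.

For real-valued functions with an $s$-sparse minimizer, \cite{CLSW17} gives
$\Ot((n+sn^{2/3})/\eps^2)$ calls. The method of \cite{ALS20}, started from a
fully computed subgradient, gives $\Ot(n+s/\eps^2)$. For integer-valued
functions, \cite{ALS20} removes the additive $n$ by using the sparsity of the
subgradients. Graur, Jiang and Sidford \cite{GJS23} solve the sparse problem
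exactly with $\Ot(n\cdot\mathrm{poly}(s))$ calls.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
Regime & From \cite{ALS20} & This paper\\
\hline\hline
Approximate, $2^d$ candidates & $\Ot(n/\eps^2)$ &
$\Ot(d/\eps^2)$, and $\widetilde\Omega(d/\eps^2)$ for some families\\
\hline
Approximate, $s$-sparse & $\Ot(n+s/\eps^2)$ & $\Ot(s/\eps^2)$\\
\hline
Pseudopolynomial, $2^d$ candidates & $\Ot(nM^2)$ & $\Ot(dM^2)$\\
\hline
\end{tabular}
\caption{Numbers of oracle calls. Always $d\le n$. The last row concerns exact
minimization of functions with integer values in $[-M,M]$.}
\end{table}

Hazan and Kale \cite{HK12} and Ito \cite{Ito19} give subgradient estimators that
use $O(1)$ evaluations and no preprocessing, but their variance grows
polynomially with $n$. On the lower bound side, Harvey \cite{Har08} proved a
linear bound for exact SFM, and \cite{CGJS22} proved $\Omega(n\log n)$ for
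deterministic algorithms. The proof of Theorem~\ref{thm:lower}(a) uses Harvey's
function.

\subsection{Organization}

Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim}
collects standard facts. Theorems~\ref{thm:main}, \ref{thm:sparse} and
\ref{thm:lower} are proved in Sections~\ref{sec:main}, \ref{sec:sparse} and
\ref{sec:lower}. Two probabilistic lemmas are proved in
Appendix~\ref{sec:proofs}.

\subsection{Overview}\label{sec:overview}

We run the exponential weights algorithm \cite{FS97} on the members of $\cF$.
The loss in each round is a stochastic subgradient of the Lov\'asz extension at
the weighted average of their indicator vectors. If these stochastic
subgradients have $\ell_1$ norm $\Ot(1)$, then $\Ot(\log|\cF|/\eps^2)$ rounds
suffice.

The difficulty is to produce them. The data structures of \cite{CLSW17,ALS20}
start from a known subgradient and pay for each coordinate of the iterate that
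changes. We cannot afford the first subgradient, and one round of exponential
weights may change all $n$ coordinates. We therefore sample a subgradient from
scratch, at an arbitrary point, with $\Ot(1)$ oracle calls.

The coordinates of a subgradient are the increments of $f$ along a chain of
sets. Binary search along the chain fails because positive and negative
increments cancel. We guide the search by a different quantity, the largest
$\ell_1$ norm that the increments in an interval can have after the interval is
reordered. This quantity is superadditive, and a few random queries off the
chain estimate it within a factor $O(\log n)$. The estimator combines
subsampling at geometric rates, as in \cite{IW05}, with the fact that a random
set approximately maximizes a symmetric submodular function \cite{FMV11}.
Estimates this crude would compound over the levels of a one-way search. We
avoid that by letting the search backtrack, following Sinclair and Jerrum
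\cite{SJ89}.

For the lower bound, we start from the cut function of a complete graph and hide
a cheap balanced cut in it, in the manner of \cite{FMV11,SF11}. The cut is
invisible to queries whose correlation with it is below a constant times $\eps$.
We then add a random modular term that is slightly correlated with the cut and
makes it the minimizer. To exploit this hint, an algorithm must learn
$\Omega(n)$ bits about the modular term. On the other hand, a random family of
only $2^{O(\eps^2n)}$ cuts contains many suitable cuts for every modular term.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We assume $n\ge2$ and put $\ell=\lceil\log_2n\rceil+1$. For a vector $v$ and a
set $A$ we write $v(A)=\sum_{i\in A}v_i$. The indicator vector of $A$ is
$\one_A$, the $i$th unit vector is $e_i$, and $t_+=\max\{t,0\}$. For a
permutation $P=(P_1,P_2,\dots)$ we write $P[j]=\{P_1,\dots,P_j\}$. We say that
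$P$ \emph{sorts} $x$ if $x_{P_1}\ge x_{P_2}\ge\cdots$.

\paragraph{Lov\'asz extension.}
The \emph{greedy vector} of $f$ for a permutation $P$ is defined by
$g^P_{P_j}=f(P[j])-f(P[j-1])$. The \emph{Lov\'asz extension} of $f$ at
$x\in[0,1]^n$ is $\hf(x)=\E[f(\{i:x_i>\theta\})]$, where $\theta$ is uniform in
$[0,1]$.

\begin{lemma}[\cite{Edm70,Lov83}]\label{lem:greedy}
Let $f$ be submodular. For every permutation $P$ and set $A$ we have
$g^P(A)\le f(A)-f(\emptyset)$, with equality if $A$ is the ground set. If $P$
sorts $x$, then $\hf(x)=f(\emptyset)+\ip{g^P}{x}$, and hence
\[
\hf(x)-f(A)\le\ip{g^P}{x-\one_A}\qquad\text{for every }A.
\]
\end{lemma}

Greedy vectors of a bounded function have bounded $\ell_1$ norm
\cite{JB11,HK12}. Indeed, if $|f|\le1$ and $A$ is the set of positive
coordinates of $g^P$, then
\begin{equation}\label{eq:l1}
\|g^P\|_1=2g^P(A)-g^P([n])\le2f(A)-f(\emptyset)-f([n])\le4 .
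\end{equation}

\paragraph{Concentration.}
We use the following forms of the Chernoff--Hoeffding bounds.

\begin{lemma}[see \cite{Hoe63}]\label{lem:conc}\leavevmode
\begin{enumerate}
\item[(a)] If $X$ takes values in an interval of length $b$, then
$\ln\E[e^{\theta X}]\le\theta\,\E X+\theta^2b^2/8$ for all real $\theta$.
\item[(b)] Let $X$ be a sum of at most $m$ terms, each in an interval of length
$b$. Suppose the terms form independent groups, each of which is a single term
or a sample without replacement from a fixed list. Then
$\Pr[X-\E X\ge t]\le\exp(-2t^2/(mb^2))$ for $t\ge0$, and likewise for
$\E X-X$.
\item[(c)] Let $X$ be binomial. If $\E X\ge\lambda$, then
$\Pr[X\le\lambda/2]\le e^{-\lambda/8}$. If $\E X\le\lambda$, then
$\Pr[X\ge2\lambda]\le e^{-\lambda/3}$.
\end{enumerate}
\end{lemma}

\section{Submodular Function Minimization against a Family of Sets}
\label{sec:main}

Most of this section is devoted to the following tool. We deduce
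Theorem~\ref{thm:main} from it in Section~\ref{sec:hedge}.

\begin{lemma}[Sampling a greedy vector]\label{lem:sample}
For each $0<\delta\le1/2$ there is a number $B=B(n,\delta)=O(\log^4(n/\delta))$
with the following property. Given a submodular $f:2^{[n]}\to[-1,1]$ and any
permutation $P$, the procedure $\Walk(f,P,\delta)$ makes $O(\log^6(n/\delta))$
oracle calls and returns a random vector $\bz$ such that $\|\bz\|_1\le B$ always
and $\|\E[\bz]-g^P\|_1\le\delta$.
\end{lemma}

\subsection{Variation of a submodular function}

\begin{definition}
The \emph{variation} $V(h)$ of a submodular function $h$ is the largest $\ell_1$
norm of a greedy vector of $h$.
\end{definition}

Let $h$ be submodular on a nonempty set $U$ of at most $n$ elements, with
$h(\emptyset)=0$. For an integer $k\ge2$, consider the following experiment.
Give each element of $U$ an independent uniform color in $[k]$, and pick a
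uniform color $i$. Let $A$ be the set of elements of color $i$, and let $D$ be
the set of elements of smaller color. Put
\[
X_k=k\,|h(D\cup A)-h(D)| .
\]
One sample of $X_k$ costs two evaluations. Note that $A$ is independent of $i$
and contains each element independently with probability $1/k$.

\begin{lemma}\label{lem:probe}
Let $V=V(h)$. Then $\E[X_k]\le V$ for every $k$. Moreover, for some
$k\in\{2,4,\dots,2^\ell\}$,
\[
\Pr\left[X_k\ge\frac{V}{200\ell}\right]\ge\frac14 .
\]
\end{lemma}

\begin{proof}
Fix the coloring, with color classes $A_1,\dots,A_k$. Let $g$ be the greedy
vector of a permutation that lists these classes in order. Then
$h(D\cup A)-h(D)=g(A_i)$, so the conditional mean of $X_k$ is
$\sum_j|g(A_j)|\le\|g\|_1\le V$. This proves the first claim.

For the second claim we may assume $V>0$. Define
\[
\sigma(S)=h(S)+h(U\setminus S)-h(U),\qquad\kappa=\max_{S\subseteq U}\sigma(S).
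\]
The function $\sigma$ is submodular, nonnegative and invariant under
complementation, and $\sigma(\emptyset)=0$. We distinguish two cases.

\emph{Case 1: $\kappa>V/(100\ell)$.} We take $k=2$. For all $S,R\subseteq U$,
\[
\sigma(S\triangle R)\le\sigma(S\setminus R)+\sigma(R\setminus S)
\le\sigma(S)+\sigma(R).
\]
The first inequality is submodularity for two disjoint sets. The second is
submodularity for $S$ and $U\setminus R$, together with invariance under
complementation. Let $S^\circ$ maximize $\sigma$. Then
$\kappa\le\sigma(A)+\sigma(A\triangle S^\circ)$. Both $A$ and
$A\triangle S^\circ$ are uniform subsets of $U$, so $\sigma(A)\ge\kappa/2$ with
probability at least $1/2$. In that event one of $|h(A)|$ and
$|h(U)-h(U\setminus A)|$ is at least $\kappa/4$. These are the values of $X_2/2$
for $i=1$ and $i=2$. Therefore $X_2\ge\kappa/2>V/(200\ell)$ with probability at
least $1/4$.

\emph{Case 2: $\kappa\le V/(100\ell)$.} Let $c$ be a greedy vector with
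$\|c\|_1=V$, and let $c_{(1)}\ge c_{(2)}\ge\cdots$ be the absolute values of its
coordinates. Grouping the ranks into dyadic blocks gives
$V\le\sum_j2^jc_{(2^j)}$, where the sum is over the at most $\ell$ integers
$j\ge0$ with $2^j\le|U|$. Hence some power of two $r\le|U|$ has
$c_{(r)}\ge V/(r\ell)$. We take $k=2r\le2^\ell$.

We may generate $A$ by first selecting each element with probability $1/r$ and
then keeping each selected element on a fair coin toss. With probability at
least $1-1/e$, one of the $r$ coordinates of largest absolute value is selected.
Fix such a coordinate and all the other coins. The two possible values of $c(A)$
differ by at least $V/(r\ell)$, so one of them has absolute value at least
$V/(k\ell)$. Thus
\begin{equation}\label{eq:anti}
\Pr\bigl[k\,|c(A)|\ge V/\ell\bigr]\ge(1-1/e)/2>0.31 .
\end{equation}

It remains to compare $c(A)$ with $g(A)$. By Lemma~\ref{lem:greedy}, for every
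$S$ both $g(S)$ and $c(S)$ lie in the interval
$[h(U)-h(U\setminus S),\,h(S)]$, whose length is $\sigma(S)\le\kappa$. Applying
this to the positive and to the negative coordinates of $g-c$ gives
$\|g-c\|_1\le2\kappa$. Conditioning on the coloring as before, we get
$\E[k\,|g(A)-c(A)|]\le2\kappa$. By Markov's inequality,
\[
\Pr\bigl[k\,|g(A)-c(A)|\ge V/(2\ell)\bigr]\le4\kappa\ell/V\le0.04 .
\]
Together with \eqref{eq:anti}, this shows that $X_k=k|g(A)|\ge V/(2\ell)$ with
probability at least $1/4$.
\end{proof}

From now on let $C=2400\ell$.

\begin{lemma}\label{lem:estimate}
For $0<\gamma\le1/2$ there is a procedure $\Estimate(h,\gamma)$ that makes
$O(\ell\log(\ell/\gamma))$ evaluations and returns $W\ge0$ such that
$V(h)\le W\le C\,V(h)$ with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Let $V=V(h)$ and $N=6\lceil12\ln(2\ell/\gamma)\rceil$. For each
$k\in\{2,4,\dots,2^\ell\}$, draw $N$ independent samples of $X_k$ and let $Y_k$
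be the $(N/6)$th largest. Return $W=200\ell\max_kY_k$.

By Markov's inequality, $\Pr[X_k>12V]\le1/12$. So for each $k$,
Lemma~\ref{lem:conc}(b) with $t=N/12$ gives $\Pr[Y_k>12V]\le e^{-N/72}$. For the
value of $k$ supplied by Lemma~\ref{lem:probe}, the same bound gives
$\Pr[Y_k<V/(200\ell)]\le e^{-N/72}$. The total failure probability is at most
$(\ell+1)e^{-N/72}\le\gamma$.
\end{proof}

\subsection{Sampling subgradients without preprocessing}

Fix $f$ and $P$. For an interval of positions $I=\{a,\dots,b\}$, define a
submodular function on $\{P_a,\dots,P_b\}$ by
\[
f_I(S)=f(P[a-1]\cup S)-f(P[a-1]),
\]
and write $V_I=V(f_I)$.

\begin{lemma}\label{lem:super}
We have $V_{[n]}\le4$ and $V_{\{j\}}=|g^P_{P_j}|$. If $J_1,\dots,J_m$ are
disjoint subintervals of $I$, then $\sum_iV_{J_i}\le V_I$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:l1} and the second is immediate. For the third,
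start from the order $P$ and rearrange the elements within each $J_i$ into an
order attaining $V_{J_i}$. This does not change the set of elements that precede
$J_i$. So the resulting greedy vector of $f_I$ has $\ell_1$ norm exactly
$V_{J_i}$ on the elements of $J_i$, for every $i$.
\end{proof}

Form a binary tree of intervals by splitting $[n]$ into two nearly equal halves
and recursing down to singletons. It has at most $\ell$ levels. Attach one more
vertex $\bot$ as the parent of the root. Give the edge from a node $I$ to its
parent the weight
\begin{equation}\label{eq:weights}
w_I=\begin{cases}
4&\text{if $I$ is the root,}\\
|g^P_{P_j}|&\text{if $I=\{j\}$ is a leaf,}\\
\Estimate(f_I,\gamma)&\text{otherwise.}
\end{cases}
\end{equation}
The \emph{weighted walk} leaves a node along an incident edge chosen with
probability proportional to its weight. Started at the root, it only visits
nodes $I$ with $w_I>0$, so it is always well defined.

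Call the weights \emph{good} if $V_I\le w_I\le CV_I$ for every node $I$ other
than the root. The next lemma is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:walk}
Suppose the weights are good, and stop the weighted walk when it reaches $\bot$.
\begin{enumerate}
\item[(a)] From the root, the expected number of visits to the leaf $\{j\}$ is
$|g^P_{P_j}|/4$.
\item[(b)] From any node $I$ with $w_I>0$, the expected number of steps is at
most $H:=2C\ell^2$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[h!]
\caption{$\Walk(f,P,\delta)$. Returns a nearly unbiased estimate of $g^P$.}
\label{alg:walk}
\begin{algorithmic}[1]
\State $q\gets\lceil\log_2(8H/\delta)\rceil$, \ $\Lambda\gets2Hq$, \
$B\gets4\Lambda$, \ $\gamma\gets\delta/(4nB)$.
\State $I\gets[n]$, \ $\bz\gets0$.
\For{at most $\Lambda$ steps, while $I\ne\bot$}
  \State Compute and store any weights \eqref{eq:weights} of edges at $I$ that
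  are not yet known.
  \State Move $I$ by one step of the weighted walk.
  \If{$I$ is a leaf $\{j\}$}
    \State $\bz\gets\bz+4\,\mathrm{sign}(g^P_{P_j})\,e_{P_j}$.
  \EndIf
\EndFor
\State \Return $\bz$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We have $H=O(\ell^3)$, so $\Lambda=O(\log^4(n/\delta))$. Clearly
$\|\bz\|_1\le4\Lambda=B$. Each step computes at most two new weights, at a cost
of $O(\log^2(n/\delta))$ oracle calls by Lemma~\ref{lem:estimate}. This gives
the bound on the number of calls.

To bound the bias, imagine that all weights are drawn before the walk begins.
This does not change the distribution of $\bz$. Fix good weights, and let $\tau$
be the time at which the walk would reach $\bot$ if it had no step limit.
Without the limit, the output would have mean exactly $g^P$ by
Lemma~\ref{lem:walk}(a).

By Lemma~\ref{lem:walk}(b) and Markov's inequality, each block of $2H$ steps
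reaches $\bot$ with conditional probability at least $1/2$. Hence
$\Pr[\tau>\Lambda]\le2^{-q}$. Another application of Lemma~\ref{lem:walk}(b)
gives $\E[(\tau-\Lambda)_+]\le2^{-q}H\le\delta/8$. Each omitted step changes the
output by at most $4$ in $\ell_1$ norm. So the bias given good weights is at
most $\delta/2$.

Fewer than $n$ weights are estimated, so the weights fail to be good with
probability at most $n\gamma$. Since $\|\bz-g^P\|_1\le B+4\le2B$, this event
adds at most $2Bn\gamma=\delta/2$ to the bias.
\end{proof}

\subsection{Approximate minimization with a prior}\label{sec:hedge}

We prove Theorem~\ref{thm:main} in a more general form, in which the family is
replaced by a probability distribution $\pi$ on subsets of $[n]$.

\begin{algorithm}[h!]
\caption{$\PriorSFM(f,\pi,d,\eps)$. Returns a random subset of $[n]$.}
\label{alg:sfm}
\begin{algorithmic}[1]
\State $\delta\gets\eps/2$, \ $B\gets B(n,\delta)$, \ $\eta\gets2\eps/B^2$, \
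$T\gets\lceil2B^2d/\eps^2\rceil$.
\For{$t=1$ to $T$}
  \State Let $p_t$ be the distribution with
  $p_t(A)\propto\pi(A)\exp\bigl(-\eta\sum_{r<t}\bz^r(A)\bigr)$.\label{line:p}
  \State $x^t\gets\E_{A\sim p_t}[\one_A]$.\label{line:x}
  \State $\bz^t\gets\Walk(f,P^t,\delta)$, where $P^t$ sorts $x^t$.\label{line:z}
\EndFor
\State \Return $\{i:x^t_i>\theta\}$ for independent uniform $t\in[T]$ and
$\theta\in[0,1]$.\label{line:out}
\end{algorithmic}
\end{algorithm}

\paragraph{Description of Algorithm~\ref{alg:sfm}.}
Lines~\ref{line:p} and~\ref{line:x} reweight the prior by the losses seen so far
and take its mean. Line~\ref{line:z} samples a subgradient at the mean, and is
the only line that calls the oracle. Line~\ref{line:out} rounds at a random
threshold, as in \cite{HK12}. This avoids evaluating all $n$ level sets.

\paragraph{Analysis of Algorithm~\ref{alg:sfm}.}
The guarantee below holds for all families $\cG$ of large enough prior mass at
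once. The algorithm does not need to know which one is relevant.

\begin{theorem}\label{thm:prior}
Let $f:2^{[n]}\to[-1,1]$ be submodular, $d\ge1$ and $0<\eps\le1$. Then
$\PriorSFM(f,\pi,d,\eps)$ makes $O(d\,\eps^{-2}\log^{14}(n/\eps))$ oracle calls.
For every family $\cG$ with $\pi(\cG)\ge e^{-d}$, its output $S$ satisfies
\[
\E[f(S)]\le\E_{A\sim\pi}[f(A)\mid A\in\cG]+\eps .
\]
\end{theorem}

Theorem~\ref{thm:main} follows by taking $\pi$ uniform on $\cF$,
$d=\log_2|\cF|$, and $\cG$ consisting of one best member of $\cF$.

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
The number of calls is $T\cdot O(\log^6(n/\eps))$ by Lemma~\ref{lem:sample},
which is the stated bound.

Let $y=\E_\pi[\one_A\mid A\in\cG]$ and $v=\E_\pi[f(A)\mid A\in\cG]$. Let $Z_t$
be the normalizing constant in line~\ref{line:p}, defined for $t\le T+1$, so
that $Z_1=1$. As $A$ varies, $\bz^t(A)$ stays in an interval of length
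$\|\bz^t\|_1\le B$. By Lemma~\ref{lem:conc}(a),
\[
\ln\frac{Z_{t+1}}{Z_t}=\ln\E_{A\sim p_t}\bigl[e^{-\eta\bz^t(A)}\bigr]
\le-\eta\ip{\bz^t}{x^t}+\frac{\eta^2B^2}{8}.
\]
Restricting the sum that defines $Z_{T+1}$ to $\cG$ and using Jensen's
inequality gives $\ln Z_{T+1}\ge-d-\eta\sum_t\ip{\bz^t}{y}$. Hence, for every
outcome of the sampling,
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\ip{\bz^t}{x^t-y}\le\frac{d}{\eta T}+\frac{\eta B^2}{8}
\le\frac\eps2 .
\end{equation}

Averaging Lemma~\ref{lem:greedy} over $A\in\cG$ gives
$\hf(x^t)-v\le\ip{g^{P^t}}{x^t-y}$. The vector $x^t-y$ is determined before
$\bz^t$ is drawn, and its entries lie in $[-1,1]$. So Lemma~\ref{lem:sample},
applied conditionally on the earlier rounds, gives
\[
\E[\hf(x^t)]-v\le\E\bigl[\ip{\bz^t}{x^t-y}\bigr]+\delta .
\]
Finally, $\E[f(S)]=\frac1T\sum_t\E[\hf(x^t)]$ by the definition of $\hf$. By
\eqref{eq:regret} this is at most $v+\eps/2+\delta=v+\eps$.
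\end{proof}

\section{SFM for Functions with Sparse or Plentiful Minimizers}
\label{sec:sparse}

The only step of Algorithm~\ref{alg:sfm} that can be expensive is computing the
mean $x^t$. Suppose that $\pi$ includes each element $i$ independently with
probability $\alpha_i$. Then every $p_t$ is also a product distribution, and
\[
x^t_i=\frac{\alpha_ie^{-\eta L_i}}{1-\alpha_i+\alpha_ie^{-\eta L_i}},
\qquad\text{where }L_i=\sum_{r<t}\bz^r_i .
\]
In this case the algorithm uses $\mathrm{poly}(n,d,1/\eps)$ operations.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
For (a), let $\pi$ be the distribution obtained from $S_0$ by flipping the
membership of each element independently with probability $1/(n+1)$. If
$|A\triangle S_0|\le s$, then
\[
\pi(A)=\Bigl(\frac n{n+1}\Bigr)^n\,n^{-|A\triangle S_0|}\ge e^{-1}n^{-s}.
\]
Apply Theorem~\ref{thm:prior} with $d=1+s\ln n$ and $\cG=\{A\}$ for the best
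such $A$.

For (b), let $\pi$ be uniform on all subsets, and let $\cG$ consist of $2^{n-d}$
sets of smallest value. Then $\pi(\cG)=2^{-d}\ge e^{-d}$, and
Theorem~\ref{thm:prior} applies.
\end{proof}

\begin{rem}
Dependent priors can be efficient too. Let $b(A)$ count the indices $i<n$ for
which exactly one of $i$ and $i+1$ lies in $A$, and take
$\pi(A)\propto n^{-b(A)}$. Then $\pi(A)\ge n^{-b(A)}/(2e)$, and each $x^t$ can
be computed by dynamic programming along the path. So $\Ot(b/\eps^2)$ calls
suffice to compete with all sets having $b(A)\le b$, for any $b\ge1$. If the
pixels of a square image are numbered along a Hamiltonian path of the grid,
this covers all regions of perimeter $O(\sqrt n)$ with $\Ot(\sqrt n/\eps^2)$
calls.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

In both proofs we give a distribution on inputs and bound the average error of
every deterministic algorithm. The bound for randomized algorithms follows by
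averaging over their coins.

\subsection{Every family at constant accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $D$ be a largest set shattered by $\cF$, meaning that every subset of $D$
equals $A\cap D$ for some $A\in\cF$. The Sauer--Shelah lemma \cite{Sau72} gives
$|\cF|\le(n+1)^{|D|}$. For a uniformly random $R\subseteq D$, define
\[
f_R(A)=\min\{1,|A\cap(D\setminus R)|\}+\min\{1,|R\setminus A|\}-1 .
\]
Both minima are submodular in $A$. The function takes values in $\{-1,0,1\}$,
and it equals $-1$ exactly when $A\cap D=R$. In particular it has a minimizer in
$\cF$.

A deterministic algorithm with $Q$ calls has at most $3^Q$ possible outputs on
these functions, and each output is optimal for just one $R$. Any other output
has error at least $1$. So average error at most $1/2$ requires
$3^Q\ge2^{|D|-1}$, and hence $Q\ge(|D|-1)/2$.
\end{proof}

\subsection{The dependence on the accuracy}

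Fix $\eps$ and $d$ as in Theorem~\ref{thm:lower}(b), and set
\[
r=\Bigl\lfloor\frac1{32\eps}\Bigr\rfloor,\qquad
\rho=\frac1r,\qquad
\beta=\frac\rho{16},\qquad
n=4r^2\lfloor d/8\rfloor .
\]
Then $\beta\ge2\eps$, and $n/4$ and $\rho n/4$ are integers. For large $C_0$ we
also have
\begin{equation}\label{eq:params}
d/4\le\rho^2n\le d/2,\qquad d\le n\le d/\eps^2,\qquad n=\Theta(d/\eps^2).
\end{equation}

Call a vector in $\{-1,1\}^n$ \emph{balanced} if its entries sum to zero. For
balanced $c$ and $\chi$, let $S_\chi=\{i:\chi_i=1\}$ and define
\[
f_c(A)=\frac{|A|}n\Bigl(1-\frac{|A|}n\Bigr)-\frac{c(A)}{4n},
\qquad
f_{c,\chi}(A)=f_c(A)-\Bigl(\frac{\chi(A)}n-\beta\Bigr)_+^2 .
\]
The two functions agree on every set $A$ with $\chi(A)\le\beta n$.

\begin{lemma}\label{lem:hard}
The function $f_c$ is nonnegative, and $f_{c,\chi}$ is submodular with values in
$[-1,1]$. If $\ip c\chi=\rho n$, then $S_\chi$ minimizes $f_{c,\chi}$, with
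value $-\beta-\beta^2$.
\end{lemma}

\begin{proof}
Write $S=S_\chi$. For a set $A$ put
\[
a=\frac{2|A\cap S|}n,\qquad b=\frac{2|A\setminus S|}n,\qquad
t=\frac{a+b}2=\frac{|A|}n,\qquad u=\frac{a-b}2=\frac{\chi(A)}n .
\]
Since $c$ is balanced, $|c(A)|\le n\min\{t,1-t\}\le2nt(1-t)$. Thus
$0\le f_c\le3/8$. Since $u\le1/2$, it follows that $-1/4\le f_{c,\chi}\le3/8$.

Apart from a modular term, $f_{c,\chi}(A)$ equals
$\phi(a,b)=t(1-t)-(u-\beta)_+^2$. This function is continuously differentiable,
with
\[
\frac{\partial\phi}{\partial a}=\frac12-\max\{t,\,a-\beta\},\qquad
\frac{\partial\phi}{\partial b}=\frac12-\min\{t,\,b+\beta\}.
\]
Both derivatives are nonincreasing in $a$ and in $b$. The marginal value of an
element is the integral of one of them over a step of length $2/n$, so it cannot
increase as $A$ grows. Hence $f_{c,\chi}$ is submodular.

Now suppose $\ip c\chi=\rho n$. Then $c(S)=\rho n/2=8\beta n$, so
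\[
f_{c,\chi}(S)=\tfrac14-2\beta-\bigl(\tfrac12-\beta\bigr)^2=-\beta-\beta^2 .
\]
Sets with $u\le\beta$ have nonnegative value, so consider a set with $u>\beta$.
Write $c=\rho\chi+\bar c$. The vector $\bar c$ has entries in $[-2,2]$, and it
sums to zero both on $S$ and on the complement of $S$. Therefore
\[
\bar c(A)\le n\min\{a,1-a\}+n\min\{b,1-b\}\le2n\bigl(a(1-a)+b(1-b)\bigr).
\]
Also $t(1-t)=\frac12\bigl(a(1-a)+b(1-b)\bigr)+u^2$ and
$\rho\chi(A)/(4n)=4\beta u$. Combining these facts,
\[
f_{c,\chi}(A)\ge u^2-4\beta u-(u-\beta)^2=-2\beta u-\beta^2\ge-\beta-\beta^2 .
\qedhere
\]
\end{proof}

The next lemma supplies the family. It says that a query which is not well
correlated with $c$ detects very few of the cuts compatible with $c$. It is
proved in Appendix~\ref{sec:proofs} by choosing the vectors at random.

\begin{lemma}\label{lem:family}
If $C_0$ is large enough, there are balanced vectors $\chi^1,\dots,\chi^{2^d}$
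with the following properties for every balanced $c$.
\begin{enumerate}
\item[(a)] The set $J_c=\{j:\ip c{\chi^j}=\rho n\}$ is nonempty.
\item[(b)] For every $A\subseteq[n]$ with $c(A)\le n/32$, at most $|J_c|/n$
indices $j\in J_c$ satisfy $\chi^j(A)>\beta n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\cF=\{S_{\chi^j}:j\in[2^d]\}$. Choose a uniform balanced vector $c$, then a
uniform $j\in J_c$, and let the input be $f_{c,\chi^j}$. By
Lemma~\ref{lem:hard}, this function has a minimizer in $\cF$, and its minimum is
less than $-2\eps$.

Consider a deterministic algorithm that is stopped after at most $Q$ calls,
where
\[
(Q+1)\ln(n+1)\le n/4096 .
\]
Count its output as one more query. We first run it on $f_c$ instead of on the
true input. The answer to a query $A$ is then determined by the integer
$c(A)\in[-n/2,n/2]$. So over all choices of $c$, the algorithm queries at most
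$\sum_{i=0}^Q(n+1)^i\le(n+1)^{Q+1}\le e^{n/4096}$ different sets.

For each fixed set $A$, Lemma~\ref{lem:conc}(b) gives
$\Pr[c(A)>n/32]\le e^{-n/2048}$. By a union bound, with probability at least
$1-e^{-n/4096}\ge7/8$, every query $A$ in the run on $f_c$ has $c(A)\le n/32$.
Here we use that $n\ge d$ is large.

Fix such a $c$. The queries in the run on $f_c$ do not depend on $j$. By
Lemma~\ref{lem:family}(b), all of them satisfy $\chi^j(A)\le\beta n$, except
with probability at most $(Q+1)/n\le1/8$ over $j$. In that case $f_c$ and
$f_{c,\chi^j}$ agree on all these sets. By induction on the queries, the run on
the true input is then the same as the run on $f_c$, and its output has
nonnegative value.

So the error exceeds $2\eps$ with probability at least $3/4$, and the average
error exceeds $\eps$. Therefore $Q(\cF,\eps)=\Omega(n/\log n)$, and
\eqref{eq:params} gives the theorem.
\end{proof}

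\appendix
\section{Additional Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
With good weights, $w_I\ge V_I$ holds at every node, including the root. If a
non-root node $J$ has $w_J>0$, then $V_J>0$, and by Lemma~\ref{lem:super} all
its ancestors have positive weight. So the edges of positive weight form a
finite tree containing $\bot$, and the walk on this tree is recurrent.

Start the walk at a node $I$ with $w_I>0$, and run it until it first reaches the
parent of $I$. We claim that for every proper descendant $J$ of $I$, the
expected number of steps from the parent of $J$ into $J$ is $w_J/w_I$.

This is clear if $w_J=0$, so assume $w_J>0$. Suppose first that $J$ is a child
of $I$. Every descent from $I$ returns to $I$ with probability one. Among the
moves from $I$ that go either to $J$ or to the parent of $I$, each goes to $J$
with probability $w_J/(w_J+w_I)$. So the number of descents into $J$ is
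geometric with mean $w_J/w_I$. Each such descent starts a fresh walk of the same
kind from $J$. Expectations therefore multiply along a path down the tree, and
the product telescopes. This proves the claim.

Taking $I$ to be the root and $J$ a leaf gives (a).

For (b), every downward step is matched by an upward step, and one more step
leaves $I$ for its parent. So the expected time to reach the parent of $I$ is
\[
1+\frac2{w_I}\sum_{J\subsetneq I}w_J ,
\]
where the sum is over the proper descendants of $I$. The descendants on any one
level are disjoint intervals. By Lemma~\ref{lem:super}, their weights sum to at
most $CV_I\le Cw_I$. There are at most $\ell-1$ such levels, so the expected
time is at most $1+2C(\ell-1)\le2C\ell$. The walk reaches $\bot$ after at most
$\ell$ climbs of this kind, which gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Choose the vectors $\chi^j$ independently and uniformly among the balanced
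vectors. Fix a balanced $c$. A balanced $\chi$ has $\ip c\chi=\rho n$ exactly
when $S_\chi$ contains $(1+\rho)n/4$ positive and $(1-\rho)n/4$ negative
coordinates of $c$. This happens with probability
\[
p=\binom{n/2}{(1+\rho)n/4}^2\Big/\binom n{n/2}
\ge\frac{2^{-\rho^2n}}{(n/2+1)^2}\ge\frac{2^{-d/2}}{n^2}.
\]
Here we used the standard bounds $\binom m{\alpha m}\ge2^{mH_2(\alpha)}/(m+1)$
and $H_2(\alpha)\ge4\alpha(1-\alpha)$, where $H_2$ is the binary entropy. Thus
$\lambda=\E|J_c|=2^dp$ is at least $2^{d/2}/n^2$.

Next fix $A$ with $c(A)\le n/32$, and condition on $\ip c\chi=\rho n$. The
restrictions of $\chi$ to the positive and to the negative coordinates of $c$
are then independent uniform arrangements of fixed lists, and
$\E[\chi_i]=\rho c_i$. So $\E[\chi(A)]\le\rho n/32$, whereas
$\beta n=\rho n/16$. By Lemma~\ref{lem:conc}(b) and \eqref{eq:params},
\[
\Pr\bigl[\chi(A)>\beta n\bigm|\ip c\chi=\rho n\bigr]
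\le e^{-\rho^2n/2048}\le e^{-d/8192}.
\]

By \eqref{eq:params} and the hypothesis on $d$, we have
$\ln n\le\ln d+2d/C_0$ and $d\ge C_0$. So for a large enough absolute constant
$C_0$,
\[
e^{-d/8192}\le\frac1{4n}\qquad\text{and}\qquad\lambda\ge100n^2 .
\]
The number $N_{c,A}$ of indices $j\in J_c$ with $\chi^j(A)>\beta n$ is therefore
binomial with mean at most $\lambda/(4n)$. By Lemma~\ref{lem:conc}(c),
\[
\Pr\bigl[|J_c|\le\lambda/2\bigr]\le e^{-\lambda/8}\le e^{-8n},\qquad
\Pr\bigl[N_{c,A}\ge\lambda/(2n)\bigr]\le e^{-\lambda/(12n)}\le e^{-8n}.
\]
There are at most $4^n$ pairs $(c,A)$, and $2\cdot4^ne^{-8n}<1$. So some choice
of the vectors avoids all these events. For that choice, $|J_c|>\lambda/2>0$ and
$N_{c,A}<\lambda/(2n)<|J_c|/n$ for all relevant $c$ and $A$.
\end{proof}

\end{document}
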